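# Recovering the Kernel From the Sample Complexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to absolute constants, the distribution-free sample complexity of regression in an arbitrary bounded convex class. At accuracy $\varepsilon$ it is the fat-shattering dimension at a scale of order $\sqrt\varepsilon$, divided by $\varepsilon$. We give equally tight formulas, valid for every bounded class, for the best linear rule and for the best kernel machine containing the class. Together they show that fast rates force a Hilbertian structure. A convex class with sample complexity $O(\varepsilon^{-a})$, $1\le a<2$, is learned by a linear rule at the rate $n^{a-2}$, and if $a<3/2$ it lies in a kernel machine which attains that rate. The rate and both thresholds are optimal. For linear functionals on a Banach space, the kernel threshold is determined by the cotype.**

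***Index Terms*—Convex classes, cotype, fat-shattering dimension, kernel machines, linear rules, sample complexity.**

## I. Introduction

This paper concerns the sample complexity of convex classes under the squared loss, and what a small sample complexity reveals about the class itself.

Let $G$ be a class of functions from a set $\Omega$ into $[-1,1]$, and let $(X,Y)\in\Omega\times[-2,2]$ have an unknown law. A learning rule turns $n$ independent copies of $(X,Y)$ into a function $\hat f$. Its excess risk is
$$\mathbb E(\hat f(X)-Y)^2-\inf_{g\in G}\mathbb E(g(X)-Y)^2 .$$
We use four minimax values of this quantity.

- $\mathcal R_n(G)$ is the infimum over all rules of the supremum over all laws.
- $\mathcal W_n(G)$ is the same value when the laws are required to satisfy $\mathbb E(Y|X)=g(X)$ for some $g\in G$. The excess risk is then $\mathbb E(\hat f(X)-g(X))^2$. The *sample complexity* $\mathcal C_G(\varepsilon)$ is the least $n\ge1$ with $\mathcal W_n(G)\le\varepsilon$.
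- $\mathcal L_n(G)$ is defined like $\mathcal W_n(G)$, but only *linear rules* $\hat f(x)=\sum_iw_i(x,X_1,\dots,X_n)Y_i$ are allowed.
- $\mathcal K_n(G)$ is the infimum of $\mathcal R_n(B_K)$ over the kernel machines $B_K$ which contain $G$. A *kernel machine* is the unit ball $B_K$ of the reproducing kernel Hilbert space of a bounded positive semidefinite kernel $K$ on $\Omega$.

Mendelson [16] showed that a convex class with $\mathrm{fat}_\varepsilon(G)=O(\varepsilon^{-p})$, $p<2$, can be learned from about $\varepsilon^{-(1+p/2)}$ examples, against the $\varepsilon^{-2}$ required by the Glivenko–Cantelli approach. His principal examples were kernel machines. He left open the optimality of these bounds. He also asked how the fat-shattering dimension of linear functionals on the image of a ball is related to the operator and to the geometry of the space. We go in the direction opposite to his, starting from a fast rate and constructing the kernel.

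Two methods are available for computing rates. The first describes them through local packing numbers under a fixed design; see Birgé [3], Neykov [20], and Prasadan and Neykov [23]. The second bounds entropy by the fat-shattering dimension. That step costs a logarithm in general (Mendelson and Vershynin [18]), though not when the dimension grows regularly (Rudelson and Vershynin [27]). Combined with [24], it settles the polynomial case. We show that for convex classes neither the logarithm nor the regularity is needed.

Less is known about kernels. Linear rules are suboptimal on certain Besov balls [5]. Under a fixed measure, widths can be compared with entropy numbers [12], [22]. Schölpple and Steinwart [28] study which classical function spaces embed in a reproducing kernel Hilbert space, and Ashlagi *et al.* [1] give a learnable class which embeds in no learnable Banach space. The following theorem applies to all convex classes and involves no measure.

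*Theorem 1.1:* Let $G$ be a convex class of functions into $[-1,1]$.

1) For every $n$,
$$c\inf_{t>0}\Big\{t^2+\frac{\mathrm{fat}_t(G)}n\Big\}\le\mathcal W_n(G)\le C\inf_{t>0}\Big\{t^2+\frac{\mathrm{fat}_t(G)}n\Big\}.$$

2) For every $n$,
$$\mathcal L_n(G)\le C\Big(\frac1n+\frac{\mathcal C_G(c/n)}{n^2}\Big).$$

3) If $\int_0^1\mathrm{fat}_t(G)\,dt<\infty$, then $G$ is contained in a kernel machine, and
$$\mathcal K_n(G)\le C\Big(\frac1n+\frac1{\sqrt n}\int_0^{1/\sqrt n}\mathrm{fat}_t(G)\,dt\Big).$$

By the second part, whatever factor an arbitrary rule gains over $\varepsilon^{-2}$ becomes a risk bound for a linear rule. By the first and third, a convex class whose sample complexity has exponent below $3/2$ lies in a kernel machine.

The proofs rest on two extremal problems. In Section II we maximize the volume of a coordinate projection. This isolates a few points which account for all of the logarithmic loss in the entropy, and leads to the first part of the theorem in Section III. In Section IV we maximize a determinant over a measure on $\Omega$ and a measure on $G$ simultaneously. This yields an optimal kernel for every class which admits one, convex or not. Section V completes the proof and shows that it is sharp, and Section VI treats operators.

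We now fix notation. A finite set $T\subset\Omega$ is *$t$-shattered* by $F$ if there is $w\in\mathbb R^T$ such that, for every $\sigma\in\{-1,1\}^T$, some $f\in F$ satisfies $\sigma_x(f(x)-w_x)\ge t$ on $T$. The supremum of the sizes of such sets is $\mathrm{fat}_t(F)$. We write $F_T\subset\mathbb R^T$ for the set of restrictions and $N(t,F,L_2(\mu))$ for the covering numbers. A set is $\delta$-separated if its pairwise distances exceed $\delta$.

To keep measurability out of the discussion, all laws are finitely supported. Our upper bounds hold for any other law under which the objects involved are measurable.

*Lemma 1.2:* If a convex class $F$ $t$-shatters $T$, then $F_T$ contains a translate of $[-t,t]^T$. If $F$ is also symmetric, $F_T$ contains $[-t,t]^T$.

*Proof:* Let $P$ be the convex hull of the restrictions of the shattering functions. For $a\in\mathbb R^T$, the choice $\sigma=\operatorname{sign}(a)$ gives $\max_{f\in P}\langle a,f-w\rangle\ge t\|a\|_1$. Hence $P\supset w+[-t,t]^T$. In the symmetric case, average this cube with its reflection. □

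*Theorem 1.3:* Let $\mu$ be a probability measure.

1) [18] If $F$ is bounded by $1$ and $0<t<1$, then $\log N(t,F,L_2(\mu))\le C\,\mathrm{fat}_{ct}(F)\log(2/t)$.

2) [27] If $\mathrm{fat}_{xt}(F)\le v/x$ for every $x\ge1$, then $\log N(Ct,F,L_2(\mu))\le Cv$.

The letters $c$ and $C$ stand for positive absolute constants, not necessarily the same at each occurrence. Dependence on a parameter is shown by a subscript.

## II. Local Entropy Estimates

In this section $G$ is convex and bounded by $1$, and $\Delta=G-G$.

### A. Projections of Maximal Volume

We need two inequalities of Rogers and Shephard [25], [26]. If $P\subset\mathbb R^k$ is bounded and convex, then
$$\operatorname{vol}(P-P)\le4^k\operatorname{vol}(P).\tag{2.1}$$
If $P\subset\mathbb R^k\times\mathbb R^j$ is bounded and convex, $P'$ is its projection onto $\mathbb R^k$, and $P''$ is its section by $\{0\}\times\mathbb R^j$, then
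$$\operatorname{vol}(P')\operatorname{vol}(P'')\le\binom{k+j}{j}\operatorname{vol}(P).\tag{2.2}$$
Finding cubes by means of volume is a familiar device (see [27]). We use it in the following form.

*Lemma 2.1:* Let $|T|=k$ and let $Q\subset\mathbb R^T$ be a coordinate cube of side $u$. If $\operatorname{vol}(\Delta_T+Q)\le2^k\operatorname{vol}(\Delta_T)$, then $k\le C\,\mathrm{fat}_{cu}(G)$. In particular, $\mathrm{fat}_t(\Delta)\le C\,\mathrm{fat}_{ct}(G)$.

*Proof:* Put $P=G_T$. A translate of $P$ lies in $\Delta_T$, so (2.1) gives $\operatorname{vol}(P+Q)\le8^k\operatorname{vol}(P)$. The function $z\mapsto\operatorname{vol}(P\cap(z+Q))$ has integral $\operatorname{vol}(P)\operatorname{vol}(Q)$ and is supported on a translate of $P+Q$. It is therefore at least $8^{-k}\operatorname{vol}(Q)$ at some $z$.

Translate and dilate $z+Q$ onto $[-1,1]^k$. The image $P'$ of $P\cap(z+Q)$ has volume at least $4^{-k}$. For the uniform measure on $T$, an $L_2$ ball of radius $\eta$ has volume at most $(5\eta)^k$. Thus $N(1/40,P',L_2)\ge2^k$, and Theorem 1.3 gives $k\le C\,\mathrm{fat}_c(P')\le C\,\mathrm{fat}_{cu/2}(G)$.

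If $\Delta$ $t$-shatters $T$, then $\Delta_T+[-t,t]^T\subset2\Delta_T$, which proves the last claim. □

The dimension $\mathrm{fat}_t(G)$ may stay constant over many scales, which is what prevents the use of the second part of Theorem 1.3. The next lemma shows that fixing the values at a few points restores the required decay.

*Lemma 2.2:* Let $d=\mathrm{fat}_t(G)<\infty$. There is a set $S\subset\Omega$ with $|S|\le Cd$ such that $\Delta_0=\{f\in\Delta:f|_S=0\}$ satisfies
$$\mathrm{fat}_{Cxt}(\Delta_0)\le|S|/x\qquad\text{for every }x\ge1 .$$

*Proof:* Let $u=t/c$, where $c$ is the constant in Lemma 2.1. For finite $T$ put
$$V(T)=u^{-|T|}\operatorname{vol}(\Delta_T),\qquad V(\emptyset)=1 .$$
Call $T$ *extremal* if $V(T')\le V(T)$ for all $T'\subset T$.

Adding a segment of length $u$ to a convex set increases its volume by $u$ times the volume of its projection along the segment. Applying this to each coordinate, we get for an extremal set of size $k$
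$$\operatorname{vol}(\Delta_T+[0,u]^T)=u^k\sum_{T'\subset T}V(T')\le2^k\operatorname{vol}(\Delta_T).$$
By Lemma 2.1, extremal sets have at most $Cd$ elements. Every finite set has an extremal subset on which $V$ is no smaller, and $\Delta$ is bounded. Hence $\sup V<\infty$, and there is an extremal $S$ with $V(S)\ge\frac12\sup V$. Let $k=|S|$.

Suppose that $\Delta_0$ $M$-shatters a set $T$ of size $j\ge1$. Then $T$ is disjoint from $S$. The body $\Delta_{S\cup T}$ projects onto $\Delta_S$, and its section by $\{0\}\times\mathbb R^T$ contains $[-M,M]^T$. By (2.2),
$$V(S)\Big(\frac{2M}u\Big)^j\le\binom{k+j}jV(S\cup T)\le2\Big(\frac{e(k+j)}j\Big)^jV(S).$$
Therefore $M\le eu(1+k/j)$. For $M=2eux$ with $x\ge1$, this forces $j\le k/x$. □

### B. Packing Estimates

*Theorem 2.3:* There is an absolute constant $C_0$ with the following property. Let $d=\mathrm{fat}_t(G)<\infty$, let $\mu$ be a probability measure, and let $C_0t\le\delta\le r$. Then every $\delta$-separated subset of $P=\{f\in\Delta:\|f\|_{L_2(\mu)}\le r\}$ has at most $(2r/\delta)^{Cd}$ elements.

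*Proof:* If $d=0$, the members of $\Delta$ are bounded by $2t$ and the claim is clear. Let $d\ge1$, and take $S$ and $\Delta_0$ from Lemma 2.2. By Theorem 1.3, and provided $C_0$ is large enough,
$$\log N(\delta/4,3\Delta_0,L_2(\mu))\le Cd.$$

Set $\eta=\delta/(4r)$. The set $P_S$ is convex and symmetric, and its dimension is at most $|S|$. By the usual volume argument, it is covered by at most $(3/\eta)^{|S|}$ translates $f_i|_S+\eta P_S$ with $f_i\in P$. Thus, for each $f\in P$ there are $i$ and $h\in P$ such that $f-f_i-\eta h$ vanishes on $S$. This function belongs to $3\Delta_0$, and $\|\eta h\|_{L_2(\mu)}\le\delta/4$.

It follows that $P$ is covered by $(12r/\delta)^{|S|}e^{Cd}$ balls of radius $\delta/2$. Each contains at most one point of a $\delta$-separated set. □

## III. Learning Sample Complexity

We begin with the lower bound, which is Assouad's standard hypercube argument.

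*Lemma 3.1:* Let $|T|=k$, and assume that $w+[-t,t]^T$ is contained both in $F_T$ and in $[-1,1]^T$. Then
$$\mathcal R_n(F)\ge\mathcal W_n(F)\ge\frac14\min\Big\{t^2,\frac{3k}{8n}\Big\}.$$

*Proof:* Let $u^2$ be the minimum above, and draw $\sigma$ uniformly from $\{-1,1\}^T$. Let $X$ be uniform on $T$, and let $Y\in\{-2,2\}$ have conditional mean $w_X+u\sigma_X$.

All conditional probabilities lie in $[1/4,3/4]$, and flipping $\sigma_x$ changes those at $x$ by $u/2$. The two resulting laws of the sample have Kullback–Leibler divergence at most $4nu^2/(3k)\le1/2$, hence total variation distance at most $1/2$. So the sign of $\hat f(x)-w_x$ differs from $\sigma_x$ with probability at least $1/4$. When it does, the squared error at $x$ is at least $u^2$. □

*Proof of Theorem 1.1, part 1):* Denote the infimum by $\omega$. If $\omega>0$ and $t^2=\omega/2$, then $\mathrm{fat}_t(G)/n\ge\omega/2$. The lower bound follows from Lemmas 1.2 and 3.1.

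For the upper bound, fix $t$ with $d=\mathrm{fat}_t(G)<\infty$. If $d=0$, any fixed member of $G$ has risk at most $4t^2$, so let $d\ge1$. Put $\delta^2=C_0^2t^2+d/n$. Let $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ refer to the empirical measure of $X_1,\dots,X_n$.

By Theorem 2.3, every $H\subset\Delta$ which is $\delta$-separated in $\|\cdot\|_n$ satisfies
$$\sum_{h\in H}e^{-n\|h\|_n^2/1024}\le\sum_{j\ge1}(2j)^{Cd}e^{-d(j-1)^2/1024}\le e^{C'd}.$$
By Jensen's inequality, any random variables $(Z_h)_{h\in H}$ therefore obey, conditionally on the $X_i$, the implication
$$\mathbb Ee^{nZ_h/128}\le e^{-n\|h\|_n^2/1024}\ \text{ for all }h\quad\Longrightarrow\quad\mathbb E\max_hZ_h\le\frac{Cd}n .\tag{3.1}$$

The rule, which is in the tradition of [3], selects the least squares fit $\hat g$ from a maximal $\delta$-separated subset $\mathcal N$ of $(G,\|\cdot\|_n)$. Write $Y_i=g(X_i)+\xi_i$, choose $g_0\in\mathcal N$ within $\delta$ of $g$, and put $\hat h=\hat g-g_0$. Comparing $\hat g$ with $g_0$ gives $\|\hat g-g\|_n^2\le\delta^2+2\langle\xi,\hat h\rangle_n$. Hence $\|\hat h\|_n^2\le4\delta^2+4\langle\xi,\hat h\rangle_n$, and
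$$\tfrac12\|\hat h\|_n^2\le4\delta^2+\max_{h\in\mathcal N-g_0}Z_h,\qquad Z_h=4\langle\xi,h\rangle_n-\tfrac12\|h\|_n^2 .$$
Given the $X_i$, each $\xi_i$ is centered and ranges over an interval of length $4$. Hoeffding's lemma gives $\mathbb Ee^{nZ_h/128}\le e^{-n\|h\|_n^2/512}$. By (3.1),
$$\mathbb E\|\hat g-g\|_n^2\le C\delta^2.\tag{3.2}$$

It remains to pass to the law $\mu$ of $X$. Introduce an independent sample and write $a'-3a=2(a'-a)-(a'+a)$. Symmetrization with independent signs $\sigma_i$ then yields
$$\mathbb E\sup_{f\in\Delta}\big(\|f\|_{L_2(\mu)}^2-3\|f\|_n^2\big)\le2\,\mathbb E\sup_{f\in\Delta}\frac1n\sum_i(2\sigma_i-1)f^2(X_i).\tag{3.3}$$
Let $H$ be a maximal $\delta$-separated subset of $(\Delta,\|\cdot\|_n)$, and write $f=h+b$ with $h\in H$ and $\|b\|_n\le\delta$. Pointwise,
$$f^2\le\tfrac32h^2+3b^2,\qquad-3f^2\le-2h^2+6b^2.$$
So the supremum on the right of (3.3) is at most $6\delta^2+\max_hZ_h'$, where $Z_h'=n^{-1}\sum_i\zeta_ih^2(X_i)$ and the $\zeta_i$ are independent and uniform on $\{3/2,-2\}$.

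Since $h^2\le4$, Hoeffding's lemma gives
$$\log\mathbb Ee^{\lambda nZ_h'}\le n\|h\|_n^2(7\lambda^2-\lambda/4).$$
With $\lambda=1/128$, the hypothesis of (3.1) holds, so (3.3) is at most $C\delta^2$. Applying this to $f=\hat g-g$ and using (3.2), we obtain $\mathbb E\|\hat g-g\|^2_{L_2(\mu)}\le C\delta^2$. □

In terms of the sample complexity, we have proved that $\mathcal C_G(\varepsilon)\le1+C\,\mathrm{fat}_{c\sqrt\varepsilon}(G)/\varepsilon$, while Lemma 3.1 gives
$$\mathrm{fat}_t(G)\le3t^2\,\mathcal C_G(t^2/5).\tag{3.4}$$

## IV. Linear Rules and Kernel Machines

No convexity is assumed in this section.

*Definition 4.1:* Let $\mu$ and $\nu$ be finitely supported probability measures on $\Omega$ and on $G$. Denote by $s_1\ge s_2\ge\cdots$ the singular values of the matrix $(\sqrt{\mu(x)\nu(g)}\,g(x))_{x,g}$. For $r=1,2$ and $\tau>0$ set
$$d_r(\tau)=d_r(\tau,G)=\sup_{\mu,\nu}\sum_i\min\{1,(s_i/\tau)^r\}.$$

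By continuity, the supremum may be restricted to empirical measures. The numbers $s_i^2$ are the eigenvalues on $L_2(\mu)$ of the kernel $C_\nu(x,y)=\mathbb E_\nu g(x)g(y)$.

### A. Linear Rules

The upper bound below adapts the minimax argument for linear estimators in [6] to an unknown design. The lower bound is the computation of Opper and Vivarelli [21].

*Theorem 4.2:* For every class $G$ bounded by $1$,
$$\frac{d_2(n^{-1/2})}{2n}\le\mathcal L_n(G)\le\frac{4\,d_2(n^{-1/2})}n .$$

*Proof:* Fix $\mu$ and $\nu$, draw $g$ from $\nu$, and let $Y=g(X)+\xi$ with an independent random sign $\xi$. Put $z_x=(\sqrt{\nu(g)}\,g(x))_g$ and $\Sigma=\mathbb E_\mu z_xz_x^{\top}$. Given the $X_i$, the mean squared error of a linear rule at $x$ is
$$\Big\|z_x-\sum_iw_iz_{X_i}\Big\|_2^2+\|w\|_2^2\ \ge\ z_x^{\top}\Big(I+\sum_iz_{X_i}z_{X_i}^{\top}\Big)^{-1}z_x,$$
the right side being the minimum over $w$. Matrix inversion is convex, so the risk is at least
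$$\operatorname{tr}\Sigma(I+n\Sigma)^{-1}=\sum_i\frac{s_i^2}{1+ns_i^2}.$$
This proves the lower bound.

Now let $m=n+1$, fix $x_1,\dots,x_m$, and regard members of $G$ as vectors in $\mathbb R^m$. Consider
$$\phi(H,S)=\operatorname{tr}\,(I-H)S(I-H)+\operatorname{tr}H^2,$$
where $0\preceq H\preceq I$ and $S$ ranges over the closed convex hull of $\{gg^{\top}:g\in G\}$. For $H=S(I+S)^{-1}$ we have
$$\phi(H,S)=\operatorname{tr}S(I+S)^{-1}\le d_2(m^{-1/2}).$$
The function $\phi$ is convex in $H$ and affine in $S$. By the minimax theorem, the minimizer $H$ of $\max_S\phi$ satisfies
$$\|Hg-g\|_2^2+\operatorname{tr}H^2\le d_2(m^{-1/2})\qquad\text{for all }g\in G.$$
By strict convexity this minimizer is unique, so it is equivariant under permutations of the points.

Take the test point as $x_m$ and predict $\sum_{j<m}H_{mj}Y_j$. Let $H'$ be $H$ with its diagonal removed. By exchangeability, the risk is $m^{-1}\mathbb E\|H'Y-g\|_2^2$. Given the points,
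$$\mathbb E\|H'Y-g\|_2^2\le2\|Hg-g\|_2^2+2\sum_iH_{ii}^2+4\sum_{i\ne j}H_{ij}^2\le4\,d_2(m^{-1/2}).$$
Finally, $d_2(m^{-1/2})/m$ is nonincreasing in $m$. □

### B. A Single Kernel

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of a kernel $K$ on $L_2(\mu)$. Set
$$N_K(t)=\sup_\mu\sum_i\min\{1,\lambda_i/t^2\}.$$
For a fixed measure, this sum governs the localized Rademacher averages of $B_K$ [17]. Its supremum is equivalent to the fat-shattering dimension, with no assumption on the eigenfunctions.

To see this we use the restricted invertibility theorem of Spielman and Srivastava [29]. For a nonzero operator $L$ from $\ell_2^m$ into a Hilbert space, there is a set of at least $\lfloor\|L\|_{HS}^2/(4\|L\|^2)\rfloor$ coordinates such that every vector $a$ supported on it satisfies $\|La\|^2\ge\|L\|_{HS}^2\|a\|_2^2/(4m)$.

*Lemma 4.3:* For every $\mu$,
$$\Big\lfloor\frac14\sum_i\min\{1,\lambda_i/t^2\}\Big\rfloor\le\mathrm{fat}_t(B_K)\le2N_K(t).$$

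*Proof:* Denote the sum by $N$, and suppose first that $\mu$ is the empirical measure of $x_1,\dots,x_m$. Put $z_i=K(x_i,\cdot)$. Choose a contraction $U$, diagonal in an eigenbasis of $m^{-1}\sum_iz_i\otimes z_i$, such that $m^{-1}\sum_iUz_i\otimes Uz_i$ has eigenvalues $\min\{\lambda_i,t^2\}$.

The operator $Le_i=Uz_i$ satisfies $\|L\|_{HS}^2=mt^2N$ and $\|L\|^2\le mt^2$. Hence there are $k=\lfloor N/4\rfloor$ indices on which
$$\Big\|\sum_ia_iz_i\Big\|\ge t\sqrt k\,\|a\|_2\ge t\|a\|_1.$$
For any signs $\sigma_i$, the functional $\sum a_iz_i\mapsto t\sum\sigma_ia_i$ has norm at most $1$. So these points are $t$-shattered.

For general $\mu$, approximate it by empirical measures on the same support. The same argument gives the claim, except possibly when $N=4k$ exactly. In that case we apply the theorem of [29] with its free parameter $\epsilon$ decreasing to $1/2$; the two factors $1/4$ are then replaced by $\epsilon^2$ and $(1-\epsilon)^2$. Passing to the limit along a fixed $k$-subset of the support gives the same inequality.

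Conversely, let $k$ points be $t$-shattered, let $\Gamma$ be their Gram matrix, and let $\mu$ be uniform on them. By Lemma 1.2, $t^2\sigma^{\top}\Gamma^{-1}\sigma\le1$ for every sign vector $\sigma$. Averaging gives $\sum_it^2/\lambda_i\le k$, and thus $\sum_i\max\{1,t^2/\lambda_i\}\le2k$. By the Cauchy–Schwarz inequality, $N\ge k/2$. □

The next estimate is a ridge version of a result of Forster and Warmuth [8].

*Lemma 4.4:* For every $t>0$, $\mathcal R_n(B_K)\le t^2+8N_K(t)/n$, and this bound is attained by a linear rule.

*Proof:* Let $\Gamma$ be the Gram matrix of the $m=n+1$ sample and test points. Put $H=\Gamma(\Gamma+mt^2I)^{-1}$, $h_i=H_{ii}$ and $\rho=y-Hy$. Predict the $i$th label by $\hat y_i=(1-h_i)\sum_{j\ne i}H_{ij}y_j$. Then
$$y_i-\hat y_i=(1-h_i)\rho_i+h_i(2-h_i)y_i.$$
Since $(1-h_i)^2+h_i(2-h_i)=1$, the Cauchy–Schwarz inequality gives $(y_i-\hat y_i)^2\le\rho_i^2+8h_i$.

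The vector $Hy$ is the ridge regression fit, so $\|\rho\|_2^2\le\sum_i(y_i-g(x_i))^2+mt^2$ for every $g\in B_K$. Also, $\sum_ih_i\le N_K(t)$. Sum over $i$, take expectations, and use exchangeability. □

### C. The Best Kernel for a Class

The following lemma is a two-sided analog of the Kiefer–Wolfowitz theorem on optimal designs [9]. For large $\tau$ it reduces to the known description of the Hilbertian factorization norm as a supremum of weighted trace norms, which was combined with determinant estimates in [14]. The new feature is that a part of low rank can be split off, although rank is not a convex constraint.

*Lemma 4.5:* Let $G$ be bounded by $1$ and let $D=d_1(\tau)<\infty$. There are bounded positive semidefinite kernels $K_0,K_1$ such that
$$G\subset B_{K_0+K_1},\qquad\operatorname{rank}K_0\le D,\qquad\sup_xK_1(x,x)\le4\tau^2D^2 .$$

*Proof:* Assume first that $\Omega$ and $G$ are finite, and fix $0<\eta\le1$. Over fully supported $\mu$ and $\nu$, maximize
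$$\sum_i\log\Big(1+\frac{s_i}\tau\Big)+\frac\eta{2|\Omega|}\sum_x\log\mu(x)+\frac\eta{2|G|}\sum_g\log\nu(g).$$
The first sum is bounded, so the maximum is attained. At a maximizer, write
$$g(x)=\sum_is_iu_i(x)v_i(g),$$
where $s_i>0$ and the systems $(u_i)$ and $(v_i)$ are orthonormal in $L_2(\mu)$ and $L_2(\nu)$.

Keep $\nu$ fixed, and let $z_x$ and $\Sigma=\sum_x\mu(x)z_xz_x^{\top}$ be as in Theorem 4.2. The span of the $z_x$ does not depend on $\mu$. On this span $\Sigma$ is positive definite, and the first sum equals $\operatorname{tr}\psi(\Sigma)$ for $\psi(y)=\log(1+\sqrt y/\tau)$. Its derivative with respect to $\mu(x)$ is
$$z_x^{\top}\psi'(\Sigma)z_x=\frac{\kappa(x)}2,\qquad\kappa(x)=\sum_i\frac{s_i}{s_i+\tau}u_i(x)^2.$$
By the Lagrange condition, $\kappa(x)+\eta/(|\Omega|\mu(x))$ does not depend on $x$. Its mean under $\mu$ is $\sum_is_i/(s_i+\tau)+\eta$, which is at most $D'=D+\eta$. The same argument applies to $\nu$. Thus, for all $x$ and $g$,
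$$\sum_i\frac{s_i}{s_i+\tau}u_i(x)^2\le D',\qquad\sum_i\frac{s_i}{s_i+\tau}v_i(g)^2\le D'.\tag{4.1}$$

Define
$$K(x,y)=D'\sum_is_i(s_i+\tau)u_i(x)u_i(y).$$
By the second inequality in (4.1), every $g\in G$ has norm at most $1$ in the space of $K$. Let $K_0$ consist of the terms with $s_i>\tau$, of which there are at most $D$, and let $K_1=K-K_0$. By the first inequality in (4.1),
$$K_1(x,x)\le4\tau^2D'^2,\qquad K(x,x)\le(1+\tau)^2D'^2,$$
where the second bound uses $s_i\le1$.

In the general case, recall that $g\in B_K$ exactly when $K-g\otimes g$ is positive semidefinite. Consider pairs of functions on $\Omega\times\Omega$ bounded by $(1+\tau)^2(D+1)^2$. They form a compact space under pointwise convergence. Given finite subsets of $\Omega$ and $G$ and a number $\eta$, the pairs having the properties just established on these subsets form a nonempty closed set. These sets have the finite intersection property, and any common element proves the lemma. □

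*Theorem 4.6:* Let $G$ be bounded by $1$ and put $D=d_1(n^{-1/2})$. Then $G$ is contained in a kernel machine if and only if $D<\infty$. In that case
$$\mathcal K_n(G)\le41\min\{1,D/n\},$$
and if $D>16$, also $\mathcal K_n(G)\ge c\min\{1,D/n\}$.

*Proof:* Set $\tau=n^{-1/2}$ and assume that $0<D<\infty$, the case $D=0$ being trivial. Take $K=K_0+K_1$ from Lemma 4.5, and let $t^2=D\tau^2$. If $k=\operatorname{rank}K_0$, then $\lambda_{k+i}(K)\le\lambda_i(K_1)$ under every measure. Therefore
$$N_K(t)\le D+4\tau^2D^2/t^2=5D.$$
Lemma 4.4 gives $\mathcal R_n(B_K)\le41D/n$, and the rule $\hat f=0$ gives $\mathcal R_n(B_K)\le4$.

Conversely, let $G\subset B_K$, and fix $\mu$ and $\nu$. The matrix of Definition 4.1 factors as $PQ$ through the Hilbert space of $K$. Here $Qe_g=\sqrt{\nu(g)}\,g$, so $\|Q\|_{HS}\le1$, and $P$ has singular values $\sqrt{\lambda_i}$. Removing the $k$ largest singular values of $P$, we get
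$$\sum_{i>k}s_i\le\Big(\sum_{i>k}\lambda_i\Big)^{1/2}.\tag{4.2}$$
With $k=0$, this shows that $D\le\tau^{-1}\sup_xK(x,x)^{1/2}<\infty$.

If $D>16$, choose $\mu,\nu$ with $d=\sum_i\min\{1,s_i/\tau\}\ge\max\{16,D/2\}$. Put $t^2=d\tau^2$ and $N=\sum_i\min\{1,\lambda_i/t^2\}$. Apply (4.2) with $k$ equal to the number of eigenvalues above $t^2$. This gives $d\le N+\sqrt{dN}$, so $N\ge d/4$. By Lemma 4.3, $B_K$ shatters $\lfloor d/16\rfloor$ points at the scale $\sqrt{d/n}$. Lemma 3.1, applied with $\min\{t,1\}$, completes the proof. □

*Remark 4.7:* The measure $\mu$ in the last step depends only on $G$ and $n$. So in the worst case, tailoring an enveloping kernel to the distribution reduces $\sum_i\min\{1,\lambda_i/t^2\}$ at the critical scale by at most an absolute factor.

## V. From Fast Rates to Kernels

### A. Inverse Theorems

*Proof of Theorem 1.1, parts 2) and 3):* Let $F$ be convex and symmetric, and let $\nu$ be supported in $F$. The kernel machine of $C_\nu$ consists of the functions $\mathbb E_\nu\,b(g)g$ with $\mathbb E_\nu b^2\le1$, so it lies inside $F$. By Lemma 4.3,
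$$d_2(t,F)\le4(\mathrm{fat}_t(F)+1).\tag{5.1}$$

The class $G$ lies in a translate of $\Delta$, and a translation changes the matrix of Definition 4.1 by a matrix of rank at most one. By (5.1) and Lemma 2.1,
$$d_2(t,G)\le1+d_2(t,\Delta)\le C(1+\mathrm{fat}_{ct}(G)).$$
Part 2) now follows from Theorem 4.2 and (3.4).

At most $d_2(t)$ of the $s_i$ exceed $t$. Hence
$$d_1(\tau)\le\frac1\tau\int_0^\tau d_2(t)\,dt\le C+\frac C\tau\int_0^\tau\mathrm{fat}_t(G)\,dt,$$
and part 3) follows from Theorem 4.6. □

*Corollary 5.1:* Let $G$ be bounded by $1$.

1) If $G$ is convex and $\mathcal C_G(\varepsilon)=O(\varepsilon^{-a})$ with $1\le a<2$, then $\mathcal L_n(G)=O(n^{a-2})$. If $a<3/2$, then also $\mathcal K_n(G)=O(n^{a-2})$.

2) Whether or not $G$ is convex, if $\mathcal L_n(G)=O(n^{-\beta})$ with $\beta>1/2$, then $\mathcal K_n(G)=O(n^{-\beta})$.

*Proof:* For the first claim, (3.4) gives $\mathrm{fat}_t(G)=O(t^{2-2a})$, and Theorem 1.1 applies.

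For the second, note that $\min\{1,s/\tau\}\le\sum_{j\ge0}2^{-j}\mathbf 1\{s\ge2^{-j}\tau\}$. Thus $d_1(\tau)\le\sum_j2^{-j}d_2(2^{-j}\tau)$. Theorems 4.2 and 4.6 give
$$\mathcal K_n(G)\le82\sum_{j\ge0}2^j\mathcal L_{4^jn}(G).\qquad\square$$

The hypothesis of the second claim concerns only targets in $G$, and it allows the weights to depend arbitrarily on the design. The kernel in the conclusion depends only on $G$ and $n$, and it handles all targets.

### B. Examples

We use the partial coloring theorem of Lovett and Meka [13]. If $v_i\in\mathbb R^m$ and $c_i\ge0$ satisfy $\sum_ie^{-c_i^2/16}\le m/16$, there is $a\in[-1,1]^m$ with $\|a\|_1\ge m/4$ and $|\langle a,v_i\rangle|\le c_i\|v_i\|_2$ for all $i$. By compactness, countably many constraints are allowed.

*Example 5.2:* Let $\alpha>1/2$, and let $0<e_k\le1$ be such that $k^\alpha e_k$ is nonincreasing. For $j\ge0$ put
$$I_j=\{2^j,\dots,2^{j+1}-1\},\qquad\gamma_j=c_\alpha2^{j/2}e_{2^j},\qquad c_\alpha=1-2^{1/2-\alpha}.$$
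Then $\sum_j\gamma_j\le1$. On $\Omega=[-1,1]^{\mathbb N}$ consider the convex symmetric class
$$G=\Big\{y\mapsto\sum_ib_iy_i:\ \sum_{i\in I_j}|b_i|\le\gamma_j\text{ for all }j\Big\}.$$
We claim that
$$\mathrm{fat}_{C_\alpha e_k}(G)\le128k,\qquad d_r(\tau)\ge\sum_k\min\{1,(c_\alpha e_k/\tau)^r\}.\tag{5.2}$$

For the first inequality, let $k\le2^J<2k$, and suppose that $m=2^{J+6}$ points are $t$-shattered. Let $v_i\in[-1,1]^m$ list their $i$th coordinates. For $i\in I_j$ put $c_i=4\sqrt{(j-J)_+\log4}$. Then $\sum_ie^{-c_i^2/16}\le3\cdot2^J\le m/16$. The partial coloring and Lemma 1.2 give
$$\frac{tm}4\le4\sqrt m\sum_{j>J}\gamma_j\sqrt{(j-J)\log4}\le C_\alpha\gamma_J\sqrt m.$$
So $t\le C_\alpha e_k$, as required.

For the second inequality, let $\mu$ assign independent signs to the coordinates in $I_0,\dots,I_J$ and zero to the others. Let $\nu$ be uniform on the functions $\sum_{j\le J}\pm\gamma_jy_{i_j}$ with $i_j\in I_j$. For $k\in I_j$ and $j\le J$ we have $s_k=2^{-j/2}\gamma_j\ge c_\alpha e_k$. Now let $J\to\infty$.

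If $\sum_ke_k=\infty$, then by (5.2) no kernel machine contains $G$. Thus the integral test of Theorem 1.1 is exact for these growth rates.

For $e_k=k^{-1/p}$ with $p<2$, we get $\mathcal C_G(\varepsilon)=O(\varepsilon^{-1-p/2})$ and $\mathcal L_n(G)\ge c_pn^{p/2-1}$. So the rate in Corollary 5.1 is optimal. The case $p=1$ shows that the conclusions about kernels fail at $a=3/2$ and at $\beta=1/2$.

*Example 5.3:* At $a=2$, linear rules may need exponentially many examples. Following Dudley [7], let $G$ be the symmetric convex hull of the functions $y_j/\sqrt{\log(j+2)}$ on $[-1,1]^{\mathbb N}$.

By Hoeffding's inequality and a union bound, the expected supremum of a Rademacher sum over any $k$ points is at most $C\sqrt k$. Hence $\mathrm{fat}_t(G)\le Ct^{-2}$ and $\mathcal C_G(\varepsilon)=O(\varepsilon^{-2})$.

On the other hand, under independent signs the functions $y_j/\sqrt{\log(n+2)}$, $j\le n$, give $n$ singular values equal to $(n\log(n+2))^{-1/2}$. By Theorem 4.2, $\mathcal L_n(G)\ge1/(2\log(n+2))$.

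## VI. Application: Operators Into Banach Spaces

For an operator $A:Z\to X$ of norm at most $1$, let $G_A$ be the dual unit ball $B(X^*)$, viewed as a class of functions on $A(B(Z))$. For the identity operator, the fat-shattering dimension is governed by the type of $X$ (see [16]). We show that for small operators, its relation to Hilbertian structure is governed by the cotype.

Recall that $X$ has cotype $q$ if $(\sum\|x_i\|^q)^{1/q}$ is at most a constant times $\mathbb E\|\sum\sigma_ix_i\|$, for all finite sequences in $X$. Let $q_X\in[2,\infty]$ be the infimum of such $q$. We need three facts.

- An infinite-dimensional $X$ contains a $2$-isomorphic copy of $\ell_{q_X}^k$ for every $k$ [15].
- Let $B$ be the unit ball of a $k$-dimensional subspace of $X$, and let $\mathcal E\subset B$ be its ellipsoid of maximal volume. Then
$$(\operatorname{vol}B/\operatorname{vol}\mathcal E)^{1/k}\le k^{1/2-1/q_X+o(1)}.$$
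Indeed, this ratio is bounded by the cotype $2$ constant of the subspace, up to a logarithmic factor [4], [19]. Under cotype $q$ that constant is $O(k^{1/2-1/q})$ [10]. For $q_X=\infty$, use John's theorem.
- Every symmetric convex body $B\subset\mathbb R^k$ satisfies $(\operatorname{vol}B\operatorname{vol}B^\circ)^{1/k}\ge c/k$ [4].

The next theorem extends Kwapień's factorization principle [11] beyond cotype $2$. Its volumetric step is in the spirit of [22].

*Theorem 6.1:* Let $X$ be infinite-dimensional, let $0<p<2$, and set $\theta=1/p+1/q_X$.

1) If $\mathrm{fat}_t(G_A)=O(t^{-p})$, then $\mathcal L_n(G_A)\le n^{-1+1/(2\theta)+o(1)}$. If $\theta>1$, the same bound holds for $\mathcal K_n(G_A)$, and $A$ factors through a Hilbert space.

2) There is $A:\ell_\infty\to X$ with $\mathrm{fat}_t(G_A)=O(t^{-p})$ and $\mathcal L_n(G_A)\ge c_pn^{-1+1/(2\theta)}$. If $\theta<1$, it does not factor through a Hilbert space.

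*Proof:* Let $\mu$ be the empirical measure of $m$ points, fix $\nu$, and assume that $s_k>0$. The principal $k\times k$ minors of $(C_\nu(x_i,x_j))$ add up to at least $(ms_k^2)^k$, and there are at most $m^k/k!$ of them. So on some set $T$ of $k$ points, the matrix $\Gamma$ of $C_\nu$ satisfies
$$\det\Gamma\ge(ks_k^2/e)^k.$$

These points are linearly independent. Let $B=\{a:\|\sum_{x\in T}a_xx\|\le1\}$, so that $B^\circ=(G_A)_T$. Write its maximal ellipsoid as $U(B(\ell_2^k))$. The matrix $\Gamma$ is an average of matrices $yy^{\top}$ with $y\in B^\circ$, and $\|U^{\top}y\|_2\le1$ for such $y$. Hence $\operatorname{tr}U^{\top}\Gamma U\le1$, and $\det U^{\top}\Gamma U\le k^{-k}$. It follows that $|\det U|^{1/k}\le\sqrt e/(ks_k)$. By the last two facts,
$$(\operatorname{vol}B^\circ)^{1/k}\ge s_k\,k^{1/q_X-o(1)}.$$

By Theorem 1.3, $B^\circ$ is covered by $e^k$ balls of radius $k^{-1/p+o(1)}$ in the empirical $L_2$ norm on $T$. Comparing volumes gives
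$$s_k\le k^{-\theta+o(1)},$$
uniformly in $\mu$ and $\nu$. Therefore $d_r(\tau)\le\tau^{-1/\theta-o(1)}$ whenever $r\theta>1$. The rates follow from Theorems 4.2 and 4.6.

If $G_A\subset B_K$, let $H$ be the closure of the image of $X^*$ in the Hilbert space of $K$. Since $K$ is bounded, composition with $A$ maps $H$ boundedly into $Z^*$. Thus $A^*$ factors through $H$, and consequently $A$ factors through a Hilbert space.

For the second part, put $q=q_X$ and choose maps $T_j:\ell_q(I_j)\to X$ with $\frac12\|y\|_q\le\|T_jy\|\le\|y\|_q$. With $\gamma_j$ as in Example 5.2 for $e_k=k^{-1/p}$, define
$$Ay=\sum_j\gamma_j2^{-j/q}\,T_j(y|_{I_j}).$$
For every $x^*\in B(X^*)$, the function $x^*\circ A$ belongs to the class of that example. Hence $\mathrm{fat}_t(G_A)=O(t^{-p})$.

Fix $j$ and let $k=2^j$. By the Hahn–Banach theorem, there are $x_i^*\in B(X^*)$, $i\in I_j$, with $x_i^*(T_jy)=y_i/2$. Let $\nu$ be uniform on these functionals, and let $\mu$ be uniform on the images of the sign vectors supported on $I_j$. This gives $k$ singular values equal to $c_pk^{-\theta}$.

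Choosing $k$ of order $n^{1/(2\theta)}$ in Theorem 4.2 proves the lower bound. If $\theta<1$, then $d_1(1)\ge c_pk^{1-\theta}$ for every $j$, so $d_1(1)=\infty$. Hence $G_A$ lies in no kernel machine, which rules out a factorization. □

When $q_X=2$, the rate in Theorem 6.1 is $n^{-2/(2+p)}$, so kernels lose nothing in the exponent. When $q_X=\infty$, the loss is as large as Corollary 5.1 permits.

The singular values treat points and functions symmetrically, and this has a consequence for duality. For general classes the dual dimension can be exponentially larger than the primal one [2].

*Corollary 6.2:* If $\mathrm{fat}_t(G_A)=O(t^{-p})$ with $p<2$, then $\mathrm{fat}_t(G_{A^*})=O(t^{-2p/(2-p)})$.

*Proof:* Suppose that $A^*x_1^*,\dots,A^*x_k^*$ are $t$-shattered. By Lemma 1.2 and Goldstine's theorem, for each sign vector $\sigma$ there is $z_\sigma\in B(Z)$ with $x_i^*(Az_\sigma)=t\sigma_i/2$. This gives $k$ singular values of $G_A$ equal to $t/(2\sqrt k)$. By (5.1), $k=O((\sqrt k/t)^p)$. □

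## VII. Concluding Remarks

The hypotheses of the first part of Theorem 1.1 cannot simply be dropped. Without convexity a logarithmic factor may be necessary, and for very large convex classes $\mathcal R_n$ is of larger order than $\mathcal W_n$; both examples appear in [24]. Our lower bounds also use the room between the range of the class and that of the labels, which allows noise of constant variance.

We have treated only the squared loss. The pair of formulas for linear rules and kernel machines relies on singular values, and we do not know what replaces them for other $q$-losses.

Finally, Theorem 6.1 leaves open the endpoint $\theta=1$. Its extremal operator is defined on $\ell_\infty$, so for operators from $X$ into itself the threshold may be more favorable in particular spaces.

## References

[1] Y. Ashlagi, R. Livni, S. Moran, and T. Waknine, "Margin in abstract spaces," arXiv:2603.07221, 2026.

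[2] P. Assouad, "Densité et dimension," *Ann. Inst. Fourier*, vol. 33, no. 3, pp. 233–282, 1983.

[3] L. Birgé, "Approximation dans les espaces métriques et théorie de l'estimation," *Z. Wahrsch. Verw. Gebiete*, vol. 65, pp. 181–237, 1983.

[4] J. Bourgain and V. D. Milman, "New volume ratio properties for convex symmetric bodies in $\mathbb R^n$," *Invent. Math.*, vol. 88, pp. 319–340, 1987.

[5] D. L. Donoho and I. M. Johnstone, "Minimax estimation via wavelet shrinkage," *Ann. Statist.*, vol. 26, pp. 879–921, 1998.

[6] D. L. Donoho, R. C. Liu, and B. MacGibbon, "Minimax risk over hyperrectangles, and implications," *Ann. Statist.*, vol. 18, pp. 1416–1437, 1990.

[7] R. M. Dudley, "Universal Donsker classes and metric entropy," *Ann. Probab.*, vol. 15, pp. 1306–1326, 1987.

[8] J. Forster and M. K. Warmuth, "Relative expected instantaneous loss bounds," *J. Comput. Syst. Sci.*, vol. 64, pp. 76–102, 2002.

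[9] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, pp. 363–366,1960.

[10] H. König and L. Tzafriri, "Some estimates for type and cotype constants," *Math. Ann.*, vol. 256, pp. 85–94, 1981.

[11] S. Kwapień, "Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients," *Studia Math.*, vol. 44, pp. 583–595, 1972.

[12] Y. Li and J. W. Siegel, "Entropy-based convergence rates of greedy algorithms," *Math. Models Methods Appl. Sci.*, vol. 34, 2024.

[13] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM J. Comput.*, vol. 44, pp. 1573–1582, 2015.

[14] J. Matoušek, A. Nikolov, and K. Talwar, "Factorization norms and hereditary discrepancy," *Int. Math. Res. Not.*, no. 3, pp. 751–780, 2020.

[15] B. Maurey and G. Pisier, "Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach," *Studia Math.*, vol. 58, pp. 45–90, 1976.

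[16] S. Mendelson, "Improving the sample complexity using global data," *IEEE Trans. Inform. Theory*, vol. 48, pp. 1977–1991, 2002.

[17] ——, "Geometric parameters of kernel machines," in *Proc. COLT*, 2002, pp. 29–43.

[18] S. Mendelson and R. Vershynin, "Entropy and the combinatorial dimension," *Invent. Math.*, vol. 152, pp. 37–55, 2003.

[19] V. D. Milman and G. Pisier, "Banach spaces with a weak cotype 2 property," *Israel J. Math.*, vol. 54, pp. 139–158, 1986.

[20] M. Neykov, "On the minimax rate of the Gaussian sequence model under bounded convex constraints," *IEEE Trans. Inform. Theory*, vol. 69, pp. 1244–1260, 2023.

[21] M. Opper and F. Vivarelli, "General bounds on Bayes errors for regression with Gaussian processes," in *Advances in Neural Information Processing Systems 11*, 1999.

[22] A. Pajor and N. Tomczak-Jaegermann, "Volume ratio and other $s$-numbers of operators related to local properties of Banach spaces," *J. Funct. Anal.*, vol. 87, pp. 273–293, 1989.

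[23] A. Prasadan and M. Neykov, "Characterizing the minimax rate of nonparametric regression under bounded star-shaped constraints," arXiv:2401.07968, 2024.

[24] A. Rakhlin, K. Sridharan, and A. B. Tsybakov, "Empirical entropy, minimax regret and minimax risk," *Bernoulli*, vol. 23, pp. 789–824, 2017.

[25] C. A. Rogers and G. C. Shephard, "The difference body of a convex body," *Arch. Math.*, vol. 8, pp. 220–233, 1957.

[26] ——, "Convex bodies associated with a given convex body," *J. London Math. Soc.*, vol. 33, pp. 270–281, 1958.

[27] M. Rudelson and R. Vershynin, "Combinatorics of random processes and sections of convex bodies," *Ann. of Math.*, vol. 164, pp. 603–648, 2006.

[28] M. Schölpple and I. Steinwart, "Which spaces can be embedded in reproducing kernel Hilbert spaces?" arXiv:2312.14711, 2023.

[29] D. A. Spielman and N. Srivastava, "An elementary proof of the restricted invertibility theorem," *Israel J. Math.*, vol. 190, pp. 83–91, 2012.
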